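# Independent Self-Play Drives a Linear Platoon to the Edge of String Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent updates make self-play scalable by discarding each agent's effect on the others. When interactions are local, the discarded terms are expected to stay bounded per agent. We show that learning itself can destroy this property. We study a linear-quadratic platoon of $N$ vehicles that share a memoryless linear policy, under long-run average cost and exact gradients. For an explicit open set of cost weights, the cost per vehicle diverges along every sequence of rest points of the independent gradient, although the best shared policy has bounded cost. Rest points with gains in a fixed compact set exist, converge to the boundary of string stability, and have cost asymptotic to an explicit multiple of $\sqrt{N/\log N}$. At these points the per-vehicle gap between the joint and independent gradients grows at least linearly in $N$. Bounded reweighting of the updates by each vehicle's observation does not remove the divergence. If the desired headway is short enough, the same growth rate remains locally attracting under natural gradient flow when a fixed number of followers' costs is added. In contrast, with individual history-dependent policies the game has a Nash equilibrium of bounded cost per vehicle.

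## 1 Introduction

Large driving systems can be trained by self-play: one policy controls every vehicle, and each vehicle contributes the gradient of its own return (Cusumano-Towner et al., 2025). The gradient of the joint return also contains cross-agent terms, which this procedure omits. General bounds on the omission carry a factor $N$ for each agent (Sun et al., 2022; Su & Lu, 2024).

The CARPO paper (Anonymous, 2027) replaces that factor by a coupling coefficient, which is bounded when influence decays with distance. It uses the coefficient to adapt each agent's trust region. Its scaling example is a cruise-control platoon, evaluated for one step under a fixed policy update. The paper notes that long horizons also require decay of the influence transmitted through policies.

That influence is determined by the learned policy. The relevant question is therefore whether the omitted terms stay small **at the policies that self-play selects**. We answer it for a long-run version of the platoon, with the same three kinds of observation and four kinds of cost term. Our contributions are as follows:

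1. **A sharp price for independent updates.** Under an explicit condition on the weights, no sequence of rest points has bounded cost. Those with gains in a compact set have cost of exact order $\sqrt{N/\log N}$, and the factor $N$ returns in their gradient gap (Theorem 3.1).
2. **Limits of local remedies.** Under the same condition, the divergence survives bounded observation-dependent weights on the updates. For short headways, a locally attracting jam also survives any fixed number of cross-agent terms (Theorems 3.1 and 3.2).
3. **The source of the loss.** The cost is bounded if the shared policy is optimized jointly. It is also bounded if selfish vehicles use individual policies with memory (Theorem 3.3).

## 2 Preliminaries

### 2.1 The Platoon Game

Positions $x_i$ and speeds $v_i$ are deviations from steady cruising. The leader has $x_0=0$, and vehicles $i=1,\dots,N$ obey
$$\dot x_i=v_i,\qquad \dot v_i=u_i+\dot W_i,$$
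where the $W_i$ are independent standard Brownian motions. Vehicle $i$ observes $o_i=(d_i,v_i,y_i)$, with $d_i=x_{i-1}-x_i$ and $y_i=v_{i-1}$. Its cost is the stationary expectation
$$J^i=\mathbb E\big[q(d_i-hv_i)^2+p(y_i-v_i)^2+rv_i^2+u_i^2\big].$$
Throughout, $q,r,h>0$ and $p\ge0$ are fixed, and $h$ is the desired time headway. The policy is
$$u_i=ad_i-kv_i+by_i,\qquad \theta=(a,k,b)\in\Theta=(0,\infty)^2\times\mathbb R .$$
Every finite platoon is stable for these gains.

### 2.2 Policy Optimization Objectives

**The Joint Objective.** Let $J_N(\theta)=\frac1N\sum_iJ^i$ when all vehicles use $\theta$.

**The Independent Gradient.** Give vehicle $i$ its own copy $\theta_i$ of the parameter, and define
$$\Phi^M_N(\theta)=\frac1N\sum_{i=1}^N\sum_{l=0}^{M}\nabla_{\theta_i}J^{i+l}\Big|_{\theta_1=\theta_2=\dots=\theta}.$$
Then $\Phi_N^0$ is the independent self-play gradient, and $\nabla J_N-\Phi^0_N$ is the first-order independent-to-joint gap per vehicle. For $M>0$, each vehicle also accounts for $M$ followers. We append $M$ vehicles using $\theta$ so that all these terms exist. A *rest point* is a zero of the field.

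**Trust Regions.** Put $\phi_i=(d_i,-v_i,y_i)$ and $\Sigma_N=\frac1N\sum_i\mathbb E[\phi_i\phi_i^\top]$. Infinitesimal trust-region updates give the natural gradient flow (Kakade, 2001)
$$\theta'=-\Sigma_N^{-1}\Phi^M_N,$$
where primes denote derivatives in training time.

The policy gradient formula reads $\nabla_{\theta_i}J^i=\mathbb E[Z_i\phi_i]$. Here $Z_i=2u_i+\partial U_i/\partial v_i$, and $U_i$ is the quadratic relative value function of vehicle $i$. We model state-dependent trust regions by the *reweighted field*
$$\frac1N\sum_i\mathbb E[\beta_i(o_i)Z_i\phi_i],\qquad 0<\beta_{\min}\le\beta_i\le\beta_{\max}.$$
The functions $\beta_i$ may depend on $N$ and $\theta$, but the two bounds are fixed.

### 2.3 String Stability

Write $s=\mathrm i\omega$, $t=\omega^2$, and $\langle f\rangle=\frac1{2\pi}\int_{\mathbb R}f(\omega^2)\,d\omega$. The transfer function from $y_i$ to $v_i$ is $G=(bs+a)/D$, where $D=s^2+ks+a$. Define
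$$\Delta=|D|^2,\qquad g=|G|^2=\frac{a^2+b^2t}{\Delta},\qquad w=\frac t\Delta,\qquad m=k^2-b^2-2a .$$
Expansion gives $1-g=w(t+m)$. Thus no frequency is amplified if $m\ge0$, and the band $0<t<|m|$ is amplified if $m<0$. We call $m$ the *string stability margin*.

The speed spectra satisfy $S_i=gS_{i-1}+w$ and $S_0=0$. Hence
$$S_i=\frac{1-g^i}{t+m},\qquad \nu_N:=\frac1N\sum_{i=0}^{N-1}S_i=w\sum_{j=0}^{N-2}\gamma_jg^j,\qquad \gamma_j=\frac{N-1-j}{N}.\tag{1}$$
The average speed variance of the predecessors is $V_N=\langle\nu_N\rangle$.

Let $P=qh^2+p+r$, and let $\tau=(k-b)/a-h$ be the headway error. A vehicle's noise is independent of its predecessor, so their contributions to its cost add. Using $\langle1/\Delta\rangle=1/(2ak)$ and $\langle t/\Delta\rangle=1/(2k)$, we obtain $J^i=F+\langle cS_{i-1}\rangle$, where
$$F=\frac{q/a+a+k^2+P}{2k},\qquad c=q\Big|\frac{1-G}{s}-hG\Big|^2+p|1-G|^2+(r+t)|G|^2.\tag{2}$$
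In particular, $c(0)=r+q\tau^2$, and
$$J_N=F+\langle c\,\nu_N\rangle,\qquad \Phi_N^0=\nabla F+\langle\nabla c\;\nu_N\rangle.\tag{3}$$
Each of $c,g,w$ is a polynomial of degree at most two in $t$, divided by $\Delta$. These functions and their $\theta$-derivatives are bounded, and their difference quotients at $t=0$ are $O(1/(1+t))$, locally uniformly in $\theta$.

## 3 The Price of Independent Updates

### 3.1 A Sharp Growth Law

Set $a_0=\sqrt q$, $k_0=\sqrt{2a_0+P}$, and
$$b_0(\mu)=\frac{a_0k_0-qh+\mu(a_0+p)}{\mu^2+k_0\mu+a_0}.$$
Our condition on the weights is
$$\mu^2+b_0(\mu)^2>P\quad\text{for every }\mu\ge0.\tag{A}$$
It is an open condition, and it holds whenever $qh^2+p+r\le\sqrt q/4$ (Appendix A).

**Definition 3.1** (Critical Policy)**.** Let $\theta_*=(a_0,k_*,b_*)$, with $k_*=1/h+ha_0/2$ and $b_*=k_*-ha_0$. This policy has $m=\tau=0$. With all functions evaluated at $\theta_*$, define
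$$X_M=\Big\langle\frac c\Delta\sum_{l=0}^{M-1}g^l\Big\rangle,\qquad \lambda_M=\frac{a_0(k_*^2-k_0^2)/(2k_*)-qX_M}{qh^2/2+(M+1)r}.$$

Condition (A) implies $\lambda_0>0$ and $b_*>0$.

**Theorem 3.1** (Price of Independent Updates)**.** *Assume (A), and let $M=0$.*

*(a) Rest points exist for all large $N$ and can be chosen to converge to $\theta_*$.*

*(b) Every sequence of rest points $\theta_N$ satisfies $J_N(\theta_N)\to\infty$. The same holds for rest points of reweighted fields.*

*(c) Every sequence of rest points of $\Phi^0_N$ in a compact subset of $\Theta$ converges to $\theta_*$ and satisfies*
$$J_N(\theta_N)\sim\frac{2r(k_*^2-k_0^2)}{k_*(qh^2+2r)}\sqrt{\frac N{\log N}},\qquad m(\theta_N)\sim-\sqrt{\frac{q\log N}{N}},\qquad \partial_bJ_N(\theta_N)\sim\frac{2b_*r\lambda_0}{q}\,N.$$

*(d) For every $L$ there are $N_L$ and $H_L$ such that, for $N\ge N_L$, no natural gradient trajectory keeps $J_N\le L$ throughout a training interval of length $H_L$.*

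*Proof Sketch.* Bounded cost forces a positive margin. The limiting gradient there can be computed exactly, and (A) prevents it from vanishing. A negative limiting margin is also impossible, because each vehicle would prefer to damp the resulting wave. At margin zero, a vanishing frequency band carries a finite amount of acceleration variance, which the rest-point equations determine. Appendices A–D contain the full proof. □

**Remark (The Gradient Gap).** Since $\Phi_N^0(\theta_N)=0$, the last formula in (c) is a component of the independent-to-joint gap. It grows linearly even after normalization by the number of vehicles.

### 3.2 Attraction and Finite Neighborhoods

**Theorem 3.2** (An Attracting Jam)**.** *Fix $M\ge0$ with $\lambda_M>0$. There are a neighborhood $\mathcal U$ of $\theta_*$, independent of $N$, and numbers $\varepsilon_N\to0$ such that the following holds for large $N$. The field $\Phi_N^M$ has a rest point within $\varepsilon_N$ of $\theta_*$. Every natural gradient trajectory starting in $\mathcal U\cap\{m\ge0\}$ eventually stays within $\varepsilon_N$ of $\theta_*$, with cost within a factor $1\pm\varepsilon_N$ of*
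$$\frac{2r\lambda_M}{a_0}\sqrt{\frac N{\log N}}.$$
*For any fixed $M,q,p,r$, we have $\lambda_M>0$ for all sufficiently small $h$.*

### 3.3 Two Ways to Obtain Bounded Cost

**Theorem 3.3** (Bounded Benchmarks)**.** *The following statements do not require (A).*

*(a) For every fixed $\theta$ with $m>0$, both $J_N(\theta)$ and $\|\nabla J_N(\theta)-\Phi^0_N(\theta)\|$ are bounded in $N$.*

*(b) Let each vehicle choose its own control, adapted to its observation history, with jointly stationary square-integrable states and controls. This game has a Nash equilibrium whose cost per vehicle is bounded in $N$.*

By part (a), the rest points in Theorem 3.1(c) are worse than the best shared policy by a factor of order $\sqrt{N/\log N}$.

## 4 Mechanism

When $m>0$, the spectra in (1) converge to $1/(t+m)$. Far from the leader, a predecessor's speed is therefore an Ornstein–Uhlenbeck process, and the three-parameter class contains the exact best response to it. Under (A), this response has a smaller margin than the policy that generated the traffic. Learning uses up the margin.

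Once the margin is slightly negative, a slow wave grows along the platoon and gives each vehicle a private reason to damp it. The wave's acceleration variance acts as a Lagrange multiplier for the constraint $m\ge0$ and settles at $\lambda_M$. Its squared frequency is only of order $\sqrt{\log N/N}$. Speed variance is acceleration variance divided by squared frequency, which gives the rate in Theorem 3.1.

## 5 Related Work

**Locality in Multi-Agent Learning.** Qu et al. (2020) obtain scalable average-reward learning under a condition ensuring decay of influence. Chakraborty et al. (2026) allow the locality condition to depend on the policy. CARPO assumes decay for the policies being compared. Our results concern which policies learning selects, and do not contradict these conditional bounds. Mazumdar et al. (2020) exhibit a different failure in linear-quadratic games, where policy gradient avoids Nash equilibria.

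**Platoons.** String instability and its dependence on controller structure are classical (Swaroop & Hedrick, 1996; Seiler et al., 2004). Bamieh et al. (2012) and Lin et al. (2012) derive scaling laws for prescribed or jointly optimized local controllers. We know of no earlier growth law for controllers selected by independent self-play.

**Endogenous Criticality.** The closest idea is due to Elliott et al. (2022), whose selfish firms settle at the critical point of a supply network. Self-organized criticality also appears in traffic automata (Nagel & Paczuski, 1995) and adaptive control (Patzelt & Pawelzik, 2011). The balance producing the logarithm in Lemma B.1 parallels that of Coniglio & Zannetti (1989) for phase ordering with a conservation law.

## 6 Conclusion and Limitation

In this platoon, the independent-to-joint gap is bounded at every fixed policy with positive margin. Under (A), independent self-play leaves those policies and incurs an unbounded cost. A locality bound checked at a fixed policy can therefore fail at the outcome of training.

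**Limitation** The divergence results concern linear dynamics, a shared memoryless linear actor, exact gradients, and long-run average cost. They do not cover discounted episodes or nonlinear actors. Reweighting is an idealization of adaptive clipping and uses only a vehicle's own observation. The sharp rate is proved for rest points in compact sets and for trajectories starting near $\theta_*$. We do not prove global convergence.

## References

Anonymous. Stabilizing independent learning in general-sum self-play via coupling-adaptive regularization. Submitted to *ICLR*, 2027.

B. Bamieh, M. Jovanović, P. Mitra, and S. Patterson. Coherence in large-scale networks: Dimension-dependent limitations of local feedback. *IEEE TAC*, 2012.

S. Chakraborty, A. K. Rege, C. Monteleoni, and L. Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.

A. Coniglio and M. Zannetti. Multiscaling in growth kinetics. *Europhysics Letters*, 1989.

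M. Cusumano-Towner et al. Robust autonomy emerges from self-play. arXiv:2502.03349, 2025.

M. Elliott, B. Golub, and M. Leduc. Supply network formation and fragility. *American Economic Review*, 2022.

S. Kakade. A natural policy gradient. *NeurIPS*, 2001.

W. Levine and M. Athans. On the determination of the optimal constant output feedback gains for linear multivariable systems. *IEEE TAC*, 1970.

F. Lin, M. Fardad, and M. Jovanović. Optimal control of vehicular formations with nearest neighbor interactions. *IEEE TAC*, 2012.

E. Mazumdar, L. Ratliff, M. Jordan, and S. Sastry. Policy-gradient algorithms have no guarantees of convergence in linear quadratic games. *AAMAS*, 2020.

K. Nagel and M. Paczuski. Emergent traffic jams. *Physical Review E*, 1995.

F. Patzelt and K. Pawelzik. Criticality of adaptive control dynamics. *Physical Review Letters*, 2011.

G. Qu, Y. Lin, A. Wierman, and N. Li. Scalable multi-agent reinforcement learning for networked systems with average reward. *NeurIPS*, 2020.

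P. Seiler, A. Pant, and K. Hedrick. Disturbance propagation in vehicle strings. *IEEE TAC*, 2004.

K. Su and Z. Lu. A fully decentralized surrogate for multi-agent policy optimization. *TMLR*, 2024.

M. Sun, S. Devlin, J. Beck, K. Hofmann, and S. Whiteson. Trust region bounds for decentralized PPO under non-stationarity. arXiv:2202.00082, 2022.

D. Swaroop and K. Hedrick. String stability of interconnected systems. *IEEE TAC*, 1996.

## A Positive Margin: Proof of Theorem 3.1(b) and (d)

**Step 1: Condition (A).** Since $k_0>ha_0$, the function $b_0$ is positive. Moreover,
$$b_0(0)^2-P=2a_0h(k_*-k_0).$$
Thus (A) gives $k_*>k_0$, and hence $\lambda_0>0$ and $b_*>0$.

To check the sufficient condition, rescale time so that $a_0=1$, and suppose $P\le1/4$. Then $h\le1/2$ and $\sqrt2\le k_0\le3/2$. For $\mu\le1/2$ we have $b_0(\mu)\ge(0.9+\mu)/(1+2\mu)>1/2$. For $\mu>1/2$ we have $\mu^2>P$. So (A) holds.

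**Step 2: Bounded Cost Forces a Positive Margin.** Suppose $J_N\le L$ and $N\ge2$. The bound $F\le L$ confines $(a,k)$ to a compact subset of $(0,\infty)^2$. The inequalities $\nu_N\ge w/2$ and $c\ge rb^2t/\Delta$ then bound $b$.

Since $S_i$ increases with $i$, we have $J_N\ge rV_N$. If $\theta_N\to\theta$, then (1) and Fatou's lemma give
$$\liminf V_N\ge\Big\langle w\sum_{j\ge0}g^j\Big\rangle,$$
evaluated at $\theta$. The integrand is $1/t$ if $m=0$, and it is infinite on a band if $m<0$. Therefore
$$\theta_N\to\theta\in\Theta,\quad m(\theta)\le0\quad\Longrightarrow\quad V_N\to\infty.\tag{4}$$
It follows that, for all large $N$, the sets $\{J_N\le L\}$ lie in one compact set $\mathcal K\subset\{m>0\}$.

**Step 3: The Limiting Field.** By Dini's theorem, $\langle 1/(t+m)-S_i\rangle\downarrow0$ uniformly on $\mathcal K$. Thus the gradient and observation covariance of vehicle $i$ converge uniformly to those for a predecessor obeying $\dot y=-\mu y+\dot W$, where $\mu=\sqrt m$. So do their averages. The limiting covariance $\Sigma_\infty$ is positive definite.

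Let $o^\top\Pi o$ be the relative value function of this three-dimensional system. The linear-quadratic gradient formula (Levine & Athans, 1970) gives the natural gradient
$$e=2\big(a+\Pi_{dv},\;k-\Pi_{vv},\;b+\Pi_{vy}\big).$$
The $d^2$ and $v^2$ coefficients of the Lyapunov equation give $\Pi_{dv}=-(q+a^2)/(2a)$ and $\Pi_{vv}=F$. Hence the limiting flow $\theta'=-e$ satisfies
$$(a^2)'=2(q-a^2),\qquad (k^2)'=2(q/a+a+P-k^2).\tag{5}$$
Both derivatives vanish only at $(a,k)=(a_0,k_0)$. There, the $dv$, $dy$, and $vy$ coefficients give
$$\Pi_{dd}=a_0k_0-qh,\qquad \mu\Pi_{dy}=\Pi_{dd}+a_0\Pi_{vy},\qquad \Pi_{dy}=-a_0-p-(k_0+\mu)\Pi_{vy}.$$
Their solution has $\Pi_{vy}=-b_0(\mu)$. On this slice $b^2+\mu^2=P$, so (A) and compactness of $[0,\sqrt P]$ yield
$$b'=2(b_0(\mu)-b)\ge\delta>0.\tag{6}$$
In particular, $e$ never vanishes on $\{m>0\}$.

**Step 4: Rest Points.** Suppose a subsequence of reweighted rest points has bounded cost. By Step 2, we may assume it converges to some $\theta\in\mathcal K$. Gaussian regression gives $\mathbb E[Z_i\mid o_i]=e_i^\top\phi_i$, where the $e_i$ are bounded and tend to $e=e(\theta)$ as $i,N\to\infty$. Multiply the rest-point equation by $e^\top$:
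$$0=\frac1N\sum_i\mathbb E\big[\beta_i(o_i)(e_i^\top\phi_i)(e^\top\phi_i)\big]\ge\beta_{\min}\,e^\top\Sigma_\infty e-o(1).$$
This contradicts $e\ne0$ and proves (b).

**Step 5: Trajectories.** If (d) fails, there are trajectories in $\mathcal K$ whose population sizes and durations tend to infinity. Uniform convergence of the fields and the Arzelà–Ascoli theorem give a limiting trajectory that stays in $\mathcal K$ forever. By (5), it has $(a,k)\to(a_0,k_0)$. By (6) and continuity, eventually $b'\ge\delta/2$. This contradicts compactness. □

## B The Spectrum Near Zero Margin

Put $\kappa=-m/a^2$. Define the acceleration variance in the amplified band by
$$A_N(\theta)=\big\langle t\,\nu_N\,\mathbf 1_{\{t<-m\}}\big\rangle .$$
It is continuous in $\theta$ and vanishes when $m\ge0$.

**Lemma B.1.** *Let $\theta_N\to\theta\in\Theta$ with $m(\theta)=0$.*

*(i) We have $1+A_N=o(V_N)$. If $f_\vartheta(t)$ is jointly continuous and $O(1/(1+t))$ uniformly for $\vartheta$ near $\theta$, then*
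$$\langle f_{\theta_N}\,t\nu_N\rangle=\langle f_\theta\rangle+A_Nf_\theta(0)+o(1+A_N).$$

*(ii) If $A_N\to\lambda\in(0,\infty)$, then*
$$m(\theta_N)\sim-a\sqrt{\frac{\log N}N},\qquad V_N\sim\frac{2\lambda}a\sqrt{\frac N{\log N}}.$$
*For each $\delta>0$, the terms of (1) with $j\le(1-\delta)N$ contribute $o(1)$ to $A_N$.*

*(iii) Near $\theta$ there is a constant $C$, independent of $N$, with the following property. Along a curve with $\kappa>0$ and $|\kappa'|>C\kappa\|\theta'\|$, the derivative $(\log A_N)'$ has the sign of $\kappa'$ and magnitude at least $|\kappa'|/\kappa$.*

*Proof.* Below, $m=m(\theta_N)$. For $m<0$, the substitution $t=|m|x$ gives
$$A_N=\frac{|m|^{5/2}}{2\pi}\int_0^1\frac{x^{3/2}}{\Delta}\sum_j\gamma_jg^j\,dx,\qquad g=1+\frac{m^2x(1-x)}{\Delta}.\tag{7}$$
Write $\Lambda=Nm^2/(4a^2)$. Since $g\ge1$ in the band, there are constants $c_0,c_1>0$ with
$$A_N\ge c_0N|m|^{5/2}\ge c_1\sqrt{|m|}\,\Lambda.\tag{8}$$

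**Step 1: Proof of (i).** The first assertion follows from (4) and $A_N\le|m|V_N$.

On $t>2\max(-m,0)$, equation (1) gives $t\nu_N\le2$. Also $t\nu_N\to1$ for each fixed $t>0$. By dominated convergence, this region contributes $\langle f_\theta\rangle+o(1)$.

If $m<0$, the band contributes $A_N(f_\theta(0)+o(1))$. On the remaining strip $|m|\le t\le2|m|$, we have $\nu_N\le\min\{CN|m|,\,1/(t-|m|)\}$. Thus
$$\langle t\nu_N\mathbf 1_{\rm strip}\rangle\le C\sqrt{|m|}\,(1+\log_+\Lambda).\tag{9}$$
Along subsequences with bounded $\Lambda$, this tends to zero. Along those with $\Lambda\to\infty$, it is $o(A_N)$ by (8).

**Step 2: Proof of (ii).** Now $m<0$. Uniformly in the band,
$$N\log g=4\Lambda x(1-x)(1+o(1)).$$
Equation (7) gives $A_N\le C\sqrt{|m|}\,\Lambda e^{(1+o(1))\Lambda}$, so $\Lambda\to\infty$. Restricting (7) to $|x-\frac12|\le\delta$ and $1-2\delta\le j/N\le1-\delta$ gives $A_N\ge c_\delta\sqrt{|m|}\,e^{(1-O(\delta))\Lambda}$. Therefore
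$$A_N=\sqrt{|m|}\;e^{(1+o(1))\Lambda}.$$
Since $|m|=2a\sqrt{\Lambda/N}$ and $A_N\to\lambda$, taking logarithms gives $\Lambda\sim\frac14\log N$. This is the formula for $m$.

For small fixed $\delta$, consider the part of the band sum with $|x-\frac12|>\delta$ or $j\le(1-\delta)N$. Its contribution to either $A_N$ or $|m|V_N$ is at most
$$C\sqrt{|m|}\,\Lambda e^{(1-\delta^2)\Lambda}=o(1).$$
Outside the band, (1) and (9) bound the contribution to $|m|V_N$ by $C\sqrt{|m|}(1+\log\Lambda)=o(1)$. Both quantities therefore concentrate at $x=1/2$, and $|m|V_N\to2\lambda$.

**Step 3: Proof of (iii).** Hold $x$ fixed in (7), and use $|m|=\kappa a^2$. The logarithmic derivatives of $|m|^{5/2}/\Delta$ and $g-1$ are, respectively,
$$\tfrac52\kappa'/\kappa+O(\|\theta'\|)\qquad\text{and}\qquad2\kappa'/\kappa+O(\|\theta'\|).$$
For $C$ large, both have the sign of $\kappa'$, and the first has magnitude at least $|\kappa'|/\kappa$. All terms in (7) are positive, so the claim follows. □

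## C Rest Points: Proof of Theorem 3.1(c)

**Step 1: Excluding a Nonzero Margin.** Pass to a subsequence with $\theta_N\to\theta\in\Theta$. If $m(\theta)>0$, then (1) and (3) bound the cost, contradicting part (b).

Suppose $m(\theta)<0$. The numerator of $dg/dt$ is $-b^2t^2-2a^2t-a^2m$, so $g$ has a unique maximizer $t_*>0$, with $g(t_*)>1$. By (1), the mass of $\nu_N$ outside any neighborhood of $t_*$ is exponentially smaller than $V_N$. Dividing $\Phi^0_N=0$ by $V_N$ gives $\nabla c(t_*)=0$.

At this frequency, the partial derivatives of $G$ are $(1-G)/D$, $-sG/D$, and $s/D$. Since $G\ne1$, their real span is $\mathbb C$. Hence $G$ minimizes the strictly convex quadratic $c$ in (2). That minimizer is
$$G^\circ=\frac n{\Delta_0},\qquad n=q(1-hs)-ps^2,\qquad\Delta_0=q+Pt+t^2 .$$
However,
$$\Delta_0^2-|n|^2\ge q(qh^2+2r)t+t^4>0.\tag{10}$$
Thus $|G^\circ|<1$, contradicting $g(t_*)>1$. We conclude that $m(\theta)=0$.

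**Step 2: The Background Cost.** When $m=0$ we have $k>|b|$, so $(\tau,\kappa,a)$ are smooth coordinates nearby. We use them in Steps 2–4. Write
$$c=r+q\tau^2+t\psi,\qquad B=F+\langle\psi\rangle .$$
On the plane $\tau=0$,
$$k=\frac1h+\frac{ha}2-\frac{\kappa a}{2h},\qquad b=k-ha,$$
$$\psi=\frac{qa^2(h^2+\kappa)^2/4+p(t+h^2a^2)+a^2+b^2t-r(t+m)}{\Delta}.$$
Evaluating at zero and integrating give
$$\psi(0)=\tfrac q4(h^2+\kappa)^2+ph^2+1+r\kappa,\tag{11}$$
$$B=\frac{q/a+qh^2+qa(h^2+\kappa)^2/4+p(2+h^2a)+r\kappa a+2a+k^2+b^2}{2k}.$$
At $\tau=\kappa=0$, we obtain
$$B=\frac1h+ph+\frac{qh^3}4+\frac h2\Big(a+\frac qa\Big),\qquad \partial_\kappa B=\frac a{2k}\Big(\frac{qh^2}2+r-\frac2{h^2}+\frac Bh\Big).\tag{12}$$
In particular, $\partial_\kappa B(\theta_*)=-a_0(k_*^2-k_0^2)/(2k_*)$.

**Step 3: The Field Near Zero Margin.** This step holds for any fixed $M$ and any sequence as in Lemma B.1. Put $\Gamma=c\sum_{l<M}g^l$. Differentiating the spectral recursion gives
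$$\Phi_N^M=\nabla F+2qV_N\tau\nabla\tau+\langle\nabla\psi\;t\nu_N\rangle+\big\langle\Gamma(\nu_N\nabla g+\nabla w)\big\rangle .$$
The function $\nabla g/t$ equals $\nabla\kappa$ at $t=0$. When $m=0$, the identity $1-g=w(t+m)$ gives $\nabla g/t+\nabla w=a^2\nabla\kappa/\Delta$. Lemma B.1(i) now yields
$$\Phi_\tau=2qV_N\tau+O(1+A_N).\tag{13}$$
If also $\tau\to0$, then (11) and (12) give
$$\Phi_\kappa=\partial_\kappa B+a^2\langle\Gamma/\Delta\rangle+\big(\tfrac12qh^2+(M+1)r\big)A_N+o(1+A_N),\tag{14}$$
$$\Phi_a=\tfrac h2(1-q/a^2)+o(1+A_N).\tag{15}$$

**Step 4: Solving the Equations.** At rest points, (13) and $1+A_N=o(V_N)$ imply $\tau\to0$. Equation (14) then bounds $A_N$, and (15) gives $a\to a_0$. Hence $\theta_N\to\theta_*$, and (14) gives $A_N\to\lambda_0$. Finally,
$$J_N=(r+q\tau^2)V_N+O(1+A_N).\tag{16}$$
Lemma B.1(ii) gives the formulas for $J_N$ and $m$. Every convergent subsequence has these limits, so the full sequence does too.

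**Step 5: The Joint Gradient.** Return to the coordinates $(a,k,b)$. The function $w$ does not depend on $b$, and $\partial_b\log g=2bt/(a^2+b^2t)$. Since $\Phi^0_N=0$, equations (1) and (3) give
$$\frac{\partial_bJ_N}{N}=\Big\langle\frac{2bc}{a^2+b^2t}\;tw\sum_j\frac jN\gamma_jg^j\Big\rangle .$$
The first factor is $O(1/(1+t))$ because $b_*>0$. Outside the band, the contribution tends to zero by dominated convergence and (9). Inside it, Lemma B.1(ii) allows us to replace $j/N$ by $1$. The limit is $2b_*r\lambda_0/q$. □

## D Attraction: Proof of Theorems 3.2 and 3.1(a)

Write $\lambda=\lambda_M$ and use the coordinates $(\tau,\kappa,a)$ near $\theta_*$. Natural gradient flow does not depend on the choice of coordinates. We work where $A_N\le2\lambda$. By compactness, the sequential limits of Lemma B.1 are uniform there as $(\kappa,1/N)\to0$.

**Step 1: The Metric.** As a quadratic form in $\delta\theta$,
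$$\Sigma_N=\Sigma^0+\langle I\nu_N\rangle,\qquad \Sigma^0=\frac{\delta a^2}{2ak}+\frac{\delta k^2}{2k},\qquad I=\Big|\delta a\frac{1-G}s-\delta k\,G+\delta b\Big|^2=\frac{\Delta|\delta G|^2}t .$$
The function $I$ has the regularity stated in Section 2.3. Expanding at zero,
$$G=1-(\tau+h)s+\tfrac12\big((\tau+h)^2-\kappa\big)s^2+O(s^3).$$
Thus $I(0)=a^2\delta\tau^2$. If $\delta\tau=0$, then $I/t\to a^2\delta\kappa^2/4$ as $t\to0$. Lemma B.1(i) gives
$$\Sigma_N=a^2V_N\,\delta\tau^2+O(1),\qquad \Sigma_N\big|_{\delta\tau=0}=\Sigma^B+\tfrac14a^2A_N\,\delta\kappa^2+o(1),$$
where $\Sigma^B=\Sigma^0+\langle I/t\rangle$. On the plane $\delta\tau=0$, the form $\Sigma^0$ is positive definite, and hence so is $\Sigma^B$.

**Step 2: The Flow.** Solve $\Sigma_N\theta'=-\Phi_N^M$ by eliminating the $(\kappa,a)$ block. By (13), $\theta'$ is bounded and
$$\tau'=-2q\tau/a^2+o(1)\qquad\text{as }(\kappa,1/N)\to0.\tag{17}$$
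Let $\rho(a)=\Sigma^B_{a\kappa}/\Sigma^B_{aa}$, evaluated at $\tau=\kappa=0$, and set $\eta=a+\rho(a)\kappa$. As $(\tau,\kappa,1/N)\to0$, the remaining two rows and (14)–(15) give
$$\eta'=-\frac{h(1-q/a^2)}{2\Sigma^B_{aa}}+o(1),\tag{18}$$
$$\kappa'=-\frac{qh^2/2+(M+1)r}{\Sigma^B_{\kappa\kappa}-\rho\Sigma^B_{a\kappa}+a^2A_N/4}\,\big(A_N-\ell(a)\big)+o(1).\tag{19}$$
Here $\ell$ is continuous and $\ell(a_0)=\lambda$. The denominator in (19) is bounded above and bounded away from zero.

**Step 3: A Trapping Region.** Choose $\delta_1$ so that $|\ell(a)-\lambda|\le\lambda/4$ for $|a-a_0|\le2\delta_1$. Then choose $\delta_2$ small, $\delta_3$ small, and $N$ large, in that order. Define
$$\mathcal R_N=\{|\eta-a_0|\le\delta_1,\ |\tau|\le\delta_2,\ |\kappa|\le\delta_3,\ A_N\le2\lambda\}.$$
By (8), $\kappa\le CN^{-2/5}<\delta_3$ on this set. By Lemma B.1(iii), $A_N$ is strictly increasing in $\kappa>0$ at fixed $(\tau,\eta)$. Hence $\mathcal R_N$ is homeomorphic to a cube.

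Equations (17) and (18) show that the field points strictly inward on the $\tau$ and $\eta$ faces. On $\kappa=-\delta_3$ we have $A_N=0$, so (19) gives $\kappa'>0$. On $A_N=2\lambda$, the derivative $\kappa'$ is negative and bounded away from zero, so Lemma B.1(iii) gives $A_N'<0$.

The region is therefore forward invariant. Brouwer's theorem, applied to flow maps with times tending to zero, gives a rest point in it. Let $\mathcal U$ be the open box defined by the first three inequalities. Then $\mathcal U\cap\{m\ge0\}\subset\mathcal R_N$.

**Step 4: Long-Run Behavior.** While $A_N\le\lambda/2$, equation (19) bounds $\kappa'$ below by a positive constant. Every trajectory in $\mathcal R_N$ thus reaches $A_N\ge\lambda/2$, and stays there by Lemma B.1(iii). From then on, $0<\kappa\le CN^{-2/5}$.

In the rest of this step, $o(1)$ refers to $N\to\infty$, uniformly over trajectories. Equation (17) eventually gives $\tau=o(1)$. Equation (18) then eventually gives $a=a_0+o(1)$. For any fixed $\varepsilon>0$ and large $N$, equation (19) and Lemma B.1(iii) move $A_N$ toward $\lambda$ at a rate bounded away from zero whenever $|A_N-\lambda|\ge\varepsilon$. Thus eventually $A_N=\lambda+o(1)$.

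Lemma B.1(ii) and (16) give the stated cost. The argument also applies to the rest point from Step 3, which proves Theorem 3.1(a).

**Step 5: Short Headways.** At $\theta_*$ we have $g\le1$ and $\Delta\ge2a_0t$. Hence $c\le t+C_0$, where $C_0=r+4p+qa_0h^4/8$. It follows that $X_M\le M(1+C_0/a_0)/(2k_*)$. Therefore $\lambda_M>0$ whenever
$$k_*^2-k_0^2>M(a_0+C_0).$$
As $h\to0$, the left side is asymptotic to $h^{-2}$ and the right side stays bounded. □

## E Bounded Benchmarks: Proof of Theorem 3.3

**Step 1: A Fixed Positive Margin.** Equation (1) gives $S_i\le1/(t+m)$, so $J_N$ is bounded. We also have $\|\nabla g\|\le C(1-g)$ and $ig^{i-1}(1-g)\le1$. Differentiating (1) gives $\|\nabla S_i\|\le C'/(1+t)$, uniformly in $i$. Thus $\nabla J_N-\Phi^0_N=\langle c\nabla\nu_N\rangle$ is bounded, which proves (a).

**Step 2: Best Responses with Memory.** Let the predecessor's position $\xi$ be centered, stationary, and Gaussian, with a spectral density and square-integrable speed. Let it be independent of the vehicle's noise. For any admissible control, put $f=u+a_0x+k_0v$. Then
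$$D_0(\partial)x=f+\dot W,\qquad D_0(s)=s^2+k_0s+a_0,\qquad |D_0|^2=\Delta_0 .$$
Stationarity and Itô's formula give $\mathbb E[xv]=0$, $\mathbb E[xu]=-\mathbb E[v^2]$, and $\mathbb E[vu]=-1/2$. Consequently,
$$\mathbb E\big[q(x+hv)^2+(p+r)v^2+u^2\big]=k_0+\mathbb E[f^2].$$
The remaining terms that depend on the control are
$$-2\,\mathbb E\big[q\xi(x+hv)+p\dot\xi v\big]=-2\,\mathbb E[ff^\circ],$$
where $f^\circ$ is obtained from $\xi$ by the bounded noncausal filter $n(s)/D_0(-s)$, with $n$ as in Appendix C.

The cost is thus a constant plus $\mathbb E[(f-f^\circ)^2]$. It is minimized by the conditional expectation of $f^\circ$ given the past of $\xi$, because the vehicle's own noise carries no information about $\xi$. This choice of $f$ is a linear function of $\xi$ and is independent of $W$. Hence $x$ is again stationary Gaussian with a spectral density.

By the mean ergodic theorem, each position is the $L^2$ limit of its average difference from its own past values. Both positions can therefore be recovered from the observed speed histories, so the control is admissible. Choose these responses successively, starting behind the leader. No vehicle affects its predecessor, so they form a Nash equilibrium.

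**Step 3: An Energy Inequality.** Let $R_i$ be the spectral density of $f_i$, with $R_1=0$. The position $x_i$ has spectral density $(R_i+1)/\Delta_0$. Conditional expectation contracts $L^2$, so
$$\langle R_{i+1}\rangle\le\big\langle|G^\circ|^2(R_i+1)\big\rangle .$$
By (10), $1-|G^\circ|^2\ge\delta\,t/\Delta_0$ for some $\delta>0$ depending only on the weights. Hence
$$\delta\,\langle tR_i/\Delta_0\rangle\le\langle R_i\rangle-\langle R_{i+1}\rangle+\langle|G^\circ|^2\rangle .$$
The last term is finite. Sum over $i<N$ and use $\mathbb E[v_i^2]=\langle tR_i/\Delta_0\rangle+1/(2k_0)$. This gives $\sum_{i<N}\mathbb E[v_i^2]=O(N)$.

A best response costs no more than any fixed memoryless policy. By (2), $J^i\le C(1+\mathbb E[v_{i-1}^2])$. Averaging over $i$ proves (b). □
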